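# Learning CNFs via Entailment Queries Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entailment query asks whether an unknown CNF implies a given clause. Dually, it asks whether a partial assignment forces an unknown DNF to be true, which is the oracle of Valiant's 1984 paper. We show that CNFs, and hence DNFs, cannot be learned in polynomial time with these queries, even together with equivalence queries and random examples, and with arbitrary hypotheses. We assume only the local pseudorandom generators under which DNFs are known to be hard without queries. The result extends to every oracle that can be computed efficiently from the list of models of the target, such as counting and conditional probability oracles. The proof uses formulas that resemble the encoding of a CNF as Horn rules plus a setup formula that Blum, Koudijs, Ozaki and Touileb used to study Horn envelopes. It also determines the price of leaving Horn logic. For formulas with $N$ variables and at most $N^2$ rules, of which a fixed number $k$ are not Horn, $O(N^{k+5})$ queries suffice, and no polynomial time learner succeeds with $o(N^k)$.

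## 1 Introduction

When we try to recover the rules behind a black box, we can often ask it about situations that are only partly specified. An expert can say whether a few symptoms already settle a diagnosis, and a masked language model accepts inputs with missing words. Such questions were part of learning theory from the start. Valiant's oracle [26] takes a *partial* assignment and says whether all of its completions satisfy the target DNF. After negating the target, this is an *entailment query*: does the target CNF imply a given clause? The familiar membership query is the special case in which every variable is assigned.

Valiant showed that his oracle suffices to learn monotone DNFs. For general DNFs, his bound depends on a size measure defined through prime implicants, which can be exponential in the length of the formula. Frazier and Pitt [16] later showed that Horn formulas are learnable from entailments. To our knowledge, it has remained open whether all CNFs are learnable in polynomial time in this way.

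One of our algorithms builds on the work of Blum, Koudijs, Ozaki and Touileb [7]. They encode a CNF as a set of negative Horn rules, which carry all the information, and a fixed *setup formula*, which says which assignments are well formed. They then study the *Horn envelope* of the encoding. Entailment queries give access to this envelope, so they help when the envelope is small. Showing that they do not help in general faces **three obstacles**.

The **first** is that the known way of disabling membership queries fails. Angluin and Kharitonov [3] attach a digital signature to each example, so that the learner cannot form new valid inputs. An entailment query can leave the signature unspecified. The **second** is that clausal entailment is coNP-complete, so a reduction may be unable to play the oracle even if it knows the target. One could keep the models of the target few enough to be listed. The **third** obstacle is that the target must then be much shorter than the list. In the known hard instances [11, 12] the examples are independent and random, so no short formula singles them out.

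**Our contribution.** We deal with the three obstacles as follows.

1. We design a setup formula so that only $n^k$ assignments are well formed, although it has $O(n^2)$ rules. A constant number of secret negative Horn rules select the models among them.
2. The reduction holds the list of all models. It can therefore answer entailment queries, and many stronger ones, by inspection. A fast learner would compress this list.
3. We make the list incompressible by composing a local pseudorandom generator with itself. The wiring of the composed generator can be traced by few Horn rules.

It follows that CNFs are not learnable in polynomial time from entailments (Theorem 10 and Corollary 11). The result is conditional on either of two standard assumptions, stated in Section 3.3. Some assumption is unavoidable, since CNFs are learnable from random examples if P = NP.

**Consequences.** The same theorem shows that DNFs are not learnable in Valiant's original model, in the model with unspecified attribute values [17], or with subset and equivalence queries. Our hard formulas have only $k$ non-Horn rules, and the lower bound matches an upper bound up to an additive constant in the exponent. As far as we know, this lower bound is new even for membership and equivalence queries.

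Section 2 reviews related work and Section 3 gives the definitions. Section 4 presents two algorithms and then the hardness proof. Section 5 treats oracles that return conditional probabilities, and Section 6 concludes.

## 2 Related Work

We first discuss learning with queries about partial assignments, and then the lower bound techniques on which we build.

### 2.1 Learning from Entailments and Partial Assignments

Horn formulas are learnable in polynomial time from interpretations [2] and from entailments [16]. Hermo and Ozaki [20] learn multivalued dependency formulas from 2-quasi-Horn clauses. The encoding used by Blum et al. [7] goes back to Frazier [15]. Kučera and Savický [22] use a related encoding to characterise propagation complete formulas.

Goldman, Kwek and Scott [17] introduced learning with *unspecified attribute values* (UAV). A query is a partial assignment, and the answer says whether the target is constantly true, constantly false, or neither on its completions. They treat DNFs in a variant in which the answers depend on the representation of the target. Birkendorf et al. [6] and Bshouty and Wilson [10] prove information-theoretic lower bounds for UAV membership queries alone. Such arguments cannot cover learners that also have random examples or unrestricted equivalence queries, because polynomially many of those always carry enough information.

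Yang, Blum and Carbonell [27] show that asking whether two sample points share a term does not make distribution-free DNF learning easier. In the other direction, Bshouty et al. [9] learn DNFs in expected polynomial time using both subset and superset queries with depth-three formulas. So sufficiently strong logical queries do help.

### 2.2 Hardness of Learning CNFs

Feldman [14] proved that learning DNFs *by DNFs* is NP-hard, even with membership queries. For arbitrary hypotheses, hardness from random examples was shown by Daniely and Shalev-Shwartz [11], assuming that random $K$-SAT is hard to refute, and by Daniely and Vardi [12], assuming local pseudorandom generators. Given one-way functions, such results extend to membership queries [3]. As explained above, that extension does not reach entailment queries.

Several of our ingredients are known.

- Our secret rules express a local predicate in the same way as the DNFs in [11, 12].
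- Checking a computation inside the target appears in [3].
- We compose generators along the tree of Goldreich, Goldwasser and Micali [19].
- Refuting a learner by handing it a pseudorandom truth table follows the idea of natural proofs [25]. Local generators with succinct wiring are studied in [5, 24].
- Rerandomising a local generator by permuting its inputs is a standard device; see [4].

Our addition is a setup formula under which the *entire model set* of a short CNF is an incompressible table.

## 3 Preliminaries

We fix notation for propositional logic, describe the learning model, and state the assumptions.

### 3.1 Propositional Logic

Let $\mathsf V$ be a set of $N$ variables. We identify an assignment with the set $x\subseteq\mathsf V$ of its true variables. A clause is written as a *rule* $\bigwedge X\to\bigvee Y$ with $X,Y\subseteq \mathsf V$. It is *Horn* if $|Y|\le1$, and *negative* if $Y=\emptyset$, in which case its consequent is written $\bot$. A CNF $\varphi$ is a set of rules, $|\varphi|$ is their number, and $\mathsf{mod}(\varphi)$ is the set of its models.

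A set of assignments is definable by a Horn formula iff it is closed under intersection [13]. The *Horn envelope* $\mathsf{env}(\varphi)$ is a smallest Horn formula whose models are the intersections of the non-empty subsets of $\mathsf{mod}(\varphi)$.

We recall the encoding of [7]. Let $\mathsf V^+$ contain each $p\in\mathsf V$ and a copy $p^\neg$. We read subsets of $\mathsf V^+$ as sets of literals. Put $x^\neg=x\cup\{p^\neg\mid p\notin x\}$. The formula $\mathsf{enc}(\varphi)$ has the negative rule
$$\bigwedge\big(X\cup\{q^\neg\mid q\in Y\}\big)\to\bot$$
for each rule $\bigwedge X\to\bigvee Y$ of $\varphi$. It also has the setup rules $p\wedge p^\neg\to\bot$ and $p\vee p^\neg$ for each $p$. Its models are the $x^\neg$ with $x\models\varphi$. For a CNF $\psi$ over $\mathsf V^+$, the CNF $\mathsf{dec}(\psi)$ replaces each $p^\neg$ by $\neg p$. Thus $x\models\mathsf{dec}(\psi)$ iff $x^\neg\models\psi$.

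### 3.2 Learning via Queries

A learner receives $\mathsf V$, a bound $m\ge|\varphi|$ on the size of the target, and an accuracy $\varepsilon$. We consider the following oracles.

- $\mathsf{MQ}_\varphi(x)$ says whether $x\models\varphi$.
- $\mathsf{ENT}_\varphi(c)$ says whether $\varphi\models c$, for a clause $c$.
- $\mathsf{EQ}_\varphi(h)$, for a Boolean circuit $h$, returns an assignment on which $h$ and $\varphi$ differ, or "yes" if there is none.
- $\mathsf{EX}_\varphi$ returns a labelled assignment drawn from a distribution $\mathcal D$.

The learner *learns* a class if, for every target in the class, every $\mathcal D$ and every way of choosing counterexamples, it outputs with probability at least $2/3$ a circuit whose error under $\mathcal D$ is at most $\varepsilon$. Exact learners and PAC learners are special cases. Polynomial time means polynomial in $N$, $m$ and $1/\varepsilon$.

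**Definition 1 (List oracle).** A *list oracle* is an oracle whose answer, a non-empty bit string, can be computed in randomised polynomial time from $\mathsf V$, the query, and the sorted list of all elements of $\mathsf{mod}(\varphi)$.

Membership and entailment oracles are list oracles. So are the oracles that count the models extending a partial assignment, find a nearest model, or decide $\varphi\models h$ for a circuit $h$. The list may be exponentially long, and the learner is not charged for the oracle's work.

The *cost* of a run is the number of equivalence queries, plus the number of random examples, plus the total length of the answers of list oracles. A learner reads the answers it receives, so its cost is at most its running time.

**Proposition 2 ([2]).** There is a polynomial time algorithm, HORN, that exactly learns Horn formulas with at most $m\ge 1$ rules. It uses $O(m^2N)$ membership queries and $O(mN)$ equivalence queries, and all its hypotheses are Horn formulas.

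### 3.3 Local Generators

A function on bit strings is *$d$-local* if each output bit depends on at most $d$ input bits. Consider a randomly chosen function $F$ with $n$ inputs. The *advantage* of an algorithm is the difference between its probabilities of accepting $(F,F(\sigma))$ and $(F,y)$, where $\sigma$ and $y$ are uniform strings. Either of the following assumptions suffices for our results.

**Assumption A.** There are constants $d$ and $\tau>0$ and a polynomial time sampler of $d$-local functions $F:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ against which every randomised polynomial time algorithm has negligible advantage.

**Assumption B ([12]).** For every constant $s>1$ there are a constant $d$ and a predicate $P:\{0,1\}^d\to\{0,1\}$ with the following property. Let $F$ have $n^s$ outputs, each applying $P$ to an independent, uniformly random tuple of $d$ distinct inputs. Then no randomised polynomial time algorithm has advantage above $1/3$ for all large $n$.

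Assumption A asserts a generator with polynomial stretch in $\mathsf{NC}^0$, as used for instance in [21]. Assumption B concerns Goldreich's generator [18], described by its list of tuples. It is the assumption under which Daniely and Vardi prove that DNFs are hard to learn from random examples.

Throughout, we ignore the exponentially small error of sampling from a finite set with fair coins.

## 4 Learning CNFs from Entailments

We first show what can be learned when the target is close to Horn, in two senses. We then prove the lower bound, which does not depend on these algorithms.

### 4.1 The Algorithms

The following lemma connects entailment queries to Horn envelopes.

**Lemma 3.** A set $y\subseteq\mathsf V^+$ is a model of $\mathsf{env}(\mathsf{enc}(\varphi))$ iff $\varphi\wedge\bigwedge y$ is satisfiable and entails no literal outside $y$. This can be decided with $2N+1$ entailment queries.

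*Proof.* The set $y$ is a model of the envelope iff the family $\{x^\neg\mid x\models\varphi,\ y\subseteq x^\neg\}$ is non-empty and has intersection $y$. The family is non-empty iff $\varphi\wedge\bigwedge y$ is satisfiable. In that case its intersection is the set of literals entailed by $\varphi\wedge\bigwedge y$. Let $c$ be the clause negating $\bigwedge y$. It suffices to query $c$, and $c\vee\ell$ for each literal $\ell$. ∎

**Theorem 4.** Every CNF $\varphi$ is exactly learnable with entailment and equivalence queries in time polynomial in $N$ and $|\mathsf{env}(\mathsf{enc}(\varphi))|$.

*Proof.* Run HORN with target $\mathsf{env}(\mathsf{enc}(\varphi))$, answering its membership queries by Lemma 3. When it proposes $\mathcal H$, ask $\mathsf{EQ}_\varphi(\mathsf{dec}(\mathcal H))$ and stop on "yes". Otherwise let $x$ be the counterexample. By Lemma 3, $x^\neg$ satisfies the envelope iff $x\models\varphi$. Also, $x^\neg\models\mathcal H$ iff $x\models\mathsf{dec}(\mathcal H)$. So $x^\neg$ is a valid counterexample for HORN, and Proposition 2 bounds the run. ∎

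**Remark 1.** Let $U(\varphi)$ be the Horn formula over $\mathsf V^+$ that expresses unit propagation. Its models are the consistent sets of literals from which unit propagation on $\varphi$ derives no conflict and no new literal. It has $O(N(|\varphi|+1))$ rules. By Lemma 3, it is equivalent to $\mathsf{env}(\mathsf{enc}(\varphi))$ exactly when $\varphi$ is *propagation complete* [8]; compare [22, Theorem 3.7]. Such formulas are therefore learnable from entailments in polynomial time.

A lemma in the hardness section of [7] asserts this equivalence for every $\varphi$. With Theorem 4, that would make all CNFs learnable. The equivalence fails for $\varphi=(p\vee q)\wedge(p\vee\neg q)$: the empty set satisfies $U(\varphi)$, but every model of the envelope contains $p$. We do not use that lemma.

The second algorithm is a simple case split. It provides the benchmark for our lower bound.

**Theorem 5.** CNFs with at most $m$ rules, of which at most $k$ are not Horn, are exactly learnable with $(2N+1)^k\cdot O((m+k)^2N)$ membership and equivalence queries, in polynomial time for fixed $k$.

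*Proof.* Consider the consistent conjunctions $\alpha$ of at most $k$ literals. Call $\alpha$ *good* if it contains a literal of each non-Horn clause of $\varphi$. For good $\alpha$, the formula $\varphi\wedge\alpha$ is equivalent to a Horn formula with at most $m+k$ rules. Every model of $\varphi$ satisfies some good $\alpha$.

For each $\alpha$, run a copy of HORN with target $\varphi\wedge\alpha$ until it proposes a hypothesis $\mathcal H_\alpha$. Discard any copy that fails or exceeds the bounds of Proposition 2 for $m+k$ rules. Ask an equivalence query for $\bigvee_\alpha(\alpha\wedge\mathcal H_\alpha)$, taken over the remaining copies.

A counterexample $x\not\models\varphi$ is passed to a copy with $x\models\alpha\wedge\mathcal H_\alpha$. A counterexample $x\models\varphi$ is passed to all remaining copies with $x\models\alpha$. These copies resume, and the process repeats.

Every counterexample is valid for the copies that receive it, so good copies are never discarded. Hence each counterexample advances at least one copy. There are at most $(2N+1)^k$ copies, which gives the bound. ∎

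### 4.2 Hardness of Learning from Entailments

Fix $k\ge2$ and $d$. We define a family of tables, express each table as the model set of a short CNF, and show that the tables cannot be compressed.

An *$(n,d)$-generator* $G$ consists of a predicate $P:\{0,1\}^d\to\{0,1\}$ and a map $\Gamma:[n]\times[n]\times[d]\to[n]$. It sends $\sigma\in\{0,1\}^n$ to $n$ strings $G_1(\sigma),\dots,G_n(\sigma)$ of $n$ bits each, where
$$G_u(\sigma)[v]=P\big(\sigma[\Gamma(u,v,1)],\dots,\sigma[\Gamma(u,v,d)]\big).$$

Label the complete $n$-ary tree of depth $k-1$ as follows. The root, written as the empty string $\lambda$, has label $\sigma_\lambda=\sigma$. The other labels are $\sigma_{a_1\dots a_i}=G_{a_i}(\sigma_{a_1\dots a_{i-1}})$. The leaf labels form a *table* of $R=n^k$ bits:
$$T_{G,\sigma}(a)=\sigma_{a_1\dots a_{k-1}}[a_k]\qquad(a\in[n]^k).$$

Each entry depends on a constant number of bits of $\sigma$. To locate them, define positions $\pi_t(a)\in[n]$, for strings $t$ over $[d]$ of length at most $k-1$, by
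$$\pi_\lambda(a)=a_k,\qquad \pi_{tj}(a)=\Gamma\big(a_{k-1-|t|},\,\pi_t(a),\,j\big).$$
Let $\Lambda=[d]^{k-1}$. Let $P^*:\{0,1\}^\Lambda\to\{0,1\}$ be computed by the complete $d$-ary formula of depth $k-1$ with $P$ at every gate.

**Lemma 6.** $T_{G,\sigma}(a)=P^*\big((\sigma[\pi_t(a)])_{t\in\Lambda}\big)$.

*Proof.* Put $b_t=\sigma_{a_1\dots a_{k-1-|t|}}[\pi_t(a)]$. Then $b_\lambda=T_{G,\sigma}(a)$, and $b_t=\sigma[\pi_t(a)]$ for $t\in\Lambda$. For $|t|<k-1$, the definition of $G$ gives $b_t=P(b_{t1},\dots,b_{td})$. ∎

We now build the formula. It has *blocks* $A_1,\dots,A_{k-1}$, and a block $B_t$ for each string $t$ as above. For each block $C$ and each $v\in[n]$ there is a variable $[C{=}v]$ and a copy $[C{=}v]^\neg$. The setup formula $\chi_G$ has four kinds of rules.

- **(S1)** $\bigvee_{v\in[n]}[C{=}v]$, for $C\in\{A_1,\dots,A_{k-1},B_\lambda\}$.
- **(S2)** $[A_{k-1-|t|}{=}u]\wedge[B_t{=}v]\to[B_{tj}{=}\Gamma(u,v,j)]$, for $|t|<k-1$, $j\in[d]$ and $u,v\in[n]$.
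- **(S3)** $[C{=}v]\to[C{=}v']^\neg$, for every block $C$ and all $v\ne v'$.
- **(S4)** $[C{=}v]\wedge[C{=}v]^\neg\to\bot$, for every block $C$ and every $v$.

For $a\in[n]^k$, give $A_i$ the value $a_i$ and give $B_t$ the value $\pi_t(a)$. Let $x_a$ be the assignment that contains $[C{=}v]$ when $C$ has value $v$, and contains $[C{=}v]^\neg$ when it does not. The $x_a$ are distinct and can be computed from $G$ without knowing $\sigma$.

**Lemma 7.** $\mathsf{mod}(\chi_G)=\{x_a\mid a\in[n]^k\}$.

*Proof.* Each $x_a$ satisfies all four kinds of rules. Conversely, let $x\models\chi_G$. By (S1), and by (S2) with induction on $|t|$, every block $C$ has some $[C{=}v]\in x$. By (S3) and (S4), this $v$ is unique, and $[C{=}v']^\neg\in x$ iff $v'\neq v$. Let $a$ list the values of $A_1,\dots,A_{k-1},B_\lambda$. By (S2) and uniqueness, each $B_t$ has value $\pi_t(a)$. Thus $x=x_a$. ∎

As in [7], all the unknown information goes into negative rules. For $\beta\in\{0,1\}^\Lambda$, let
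$$r_\beta:\quad\bigwedge\big\{[B_t{=}v]^\neg\ \big|\ t\in\Lambda,\ v\in[n],\ \sigma[v]\ne\beta_t\big\}\to\bot .$$
The target is $\varphi_{G,\sigma}=\chi_G\cup\{r_\beta\mid P^*(\beta)=0\}$.

**Lemma 8.** We have $\mathsf{mod}(\varphi_{G,\sigma})=\{x_a\mid T_{G,\sigma}(a)=1\}$. For fixed $k,d$ and large $n$, the formula has $N=\Theta(n)$ variables and at most $N^2$ rules, of which $k$ are not Horn.

*Proof.* The only copy in block $B_t$ that is missing from $x_a$ is $[B_t{=}\pi_t(a)]^\neg$. So $x_a$ falsifies $r_\beta$ iff $\sigma[\pi_t(a)]=\beta_t$ for all $t\in\Lambda$. By Lemma 6, $x_a$ falsifies one of the added rules iff $T_{G,\sigma}(a)=0$. Lemma 7 now gives the first statement.

The number $b$ of blocks depends only on $k$ and $d$, and $N=2bn$. There are at most $k+2bn^2+2^{|\Lambda|}$ rules, which is at most $N^2$ for large $n$. Only the rules (S1) are not Horn. ∎

Let $H_2$ be the binary entropy function. Fix a rational $\rho=\rho_k\in(0,1/2)$ with
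$$\rho+H_2(\rho)<3^{-k}.$$
Consider two polynomial time algorithms, an *encoder* and a *decoder*, that share $G$ and a random string $\omega$. The encoder maps a table $T\in\{0,1\}^R$ to a message, and the decoder maps the message to a table. The pair *succeeds* on $(G,T,\omega)$ if the message has at most $\rho R$ bits and the decoded table differs from $T$ in at most $\rho R$ places. It is a *$(k,d)$-compressor* if, for all large $n$, every $(n,d)$-generator $G$ and every $\sigma$, it succeeds on $T_{G,\sigma}$ with probability at least $1/2$.

**Lemma 9.** Under Assumption A or Assumption B, for every $k\ge2$ there is a $d$ for which no $(k,d)$-compressor exists.

*Proof.* We first turn a compressor, for any $d$, into a weak distinguisher. For $W\subseteq\{0,\dots,n\}$, the *mass* of $W$ is the probability that a uniform $n$-bit string has Hamming weight in $W$. Let $\mathcal U_W$ be the uniform distribution on such strings. Put $\gamma=n^{-k}$.

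**Claim.** Suppose that a $(k,d)$-compressor exists. Then there is a randomised polynomial time test $\Delta_W(G,y)$ such that, for all large $n$, every $(n,d)$-generator $G$, and every $W$ of mass at least $1/2$,
$$\Pr_{\sigma\sim\mathcal U_W}[\Delta_W(G,G(\sigma))=1]-\Pr_{y\text{ uniform}}[\Delta_W(G,y)=1]\ \ge\ \gamma .$$

*Proof of the claim.* List the inner nodes of the tree as $u_1,\dots,u_L$ in order of depth. Note that $L\le n^{k-1}$. For $0\le j\le L$, *experiment $j$* labels the tree as follows.

The root is called *fresh* and gets a label from $\mathcal U_W$. The inner nodes are then processed in order. Node $u_i$ is *switched* if $i\le j$, it is fresh, and the weight of its label is in $W$. The children of a switched node are fresh and get independent uniform labels. The children of any other node are not fresh, and are labelled by applying $G$ to its label.

Let $p_j$ be the probability that the compressor succeeds on the table of leaf labels in experiment $j$. Experiment $0$ produces a table $T_{G,\sigma}$, so $p_0\ge1/2$.

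Now consider experiment $L$. The root is switched. If the children of a switched node are inner nodes, each of them is switched independently with probability at least $1/2$. By Hoeffding's inequality, at least $n/3$ of them are switched, except with probability $e^{-n/18}$. So, except with probability $Le^{-n/18}$, at least $(n/3)^{k-2}$ nodes of depth $k-2$ are switched.

Fix $\omega$ and any labels of the inner nodes for which this happens. The table then contains at least $(n/3)^{k-2}n^2\ge3^{-k}R$ independent uniform bits. On the other hand, there are at most $2^{\rho R+1}$ short messages, and at most $2^{H_2(\rho)R}$ tables lie within distance $\rho R$ of any decoded table. Therefore
$$p_L\ \le\ Le^{-n/18}+2^{1+(\rho+H_2(\rho)-3^{-k})R}\ =\ o(1),$$
uniformly in $G$ and $W$.

The test $\Delta_W(G,y)$ picks $j\in[L]$ uniformly and runs experiment $j$ with one change: if $u_j$ is switched, its children are labelled by the $n$ blocks of $y$. The test accepts iff the compressor succeeds on the resulting table.

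If $y$ is uniform, the table is distributed as in experiment $j$. Suppose instead that $y=G(\sigma)$ with $\sigma\sim\mathcal U_W$. Conditioned on $u_j$ being switched, its label has distribution $\mathcal U_W$ and is independent of the labels outside its subtree. In experiment $j-1$, this label affects the table only through its image under $G$. No proper descendant of $u_j$ is switched in either experiment. Hence the table is distributed as in experiment $j-1$.

The difference of the acceptance probabilities is therefore $(p_0-p_L)/L$, which is at least $\gamma$ for large $n$. This proves the claim.

*Under Assumption A.* Compose a constant number of independently sampled generators, of increasing input lengths, to obtain at least $n^3$ outputs. The result is pseudorandom by the usual hybrid argument, and it has constant locality $d$. There are only $2^{2^d}$ predicates on $d$ bits, so for large $n$ some predicate computes at least $n^2$ of the outputs. Keeping $n^2$ of these gives a pseudorandom $(n,d)$-generator. If a $(k,d)$-compressor existed, the claim with $W=\{0,\dots,n\}$ would give advantage $n^{-k}$ against it, a contradiction.

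*Under Assumption B.* Take the $d$ and $P$ provided for $s=2k+3$, and suppose that a $(k,d)$-compressor exists. We must raise the advantage above $1/3$.

Let $G$ have predicate $P$ and $n^2$ random tuples. Let $\delta_W(w)$ be the difference in the claim, averaged over $G$, when $\sigma$ is uniform of weight exactly $w$. By averaging, every $W$ of mass at least $1/2$ contains a $w$ with $\delta_W(w)\ge\gamma$. Each $\delta_W(w)$ can be estimated within $\gamma/4$ in polynomial time by sampling, with exponentially small failure probability.

Our distinguisher first prepares a list of tests. It starts with $W=\{0,\dots,n\}$. While $W$ has mass at least $1/2$, it stores the test $\Delta_W$ and removes from $W$ the weight $w$ with the largest estimate of $\delta_W(w)$. This takes at most $n+1$ rounds, and the removed weights have total mass above $1/2$. With probability $1-o(1)$, every removed weight $w$ has a stored test with $\delta_W(w)\ge\gamma/2$.

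The distinguisher then reads its challenge, which consists of $n^{2k+3}$ tuples with one bit each. It splits them into $n^{2k+1}=n/\gamma^2$ groups of $n^2$. In each group it renames the indices by an independent uniform permutation of $[n]$.

If the bits are uniform, the groups are independent samples of $(G,y)$ with $y$ uniform. Suppose instead that the bits come from a seed $\sigma$ of weight $w$. The distribution of the tuples is invariant under renaming, so the renamed tuples are independent of the permutation. Thus, conditioned on $\sigma$, the groups are independent samples of $(G,G(\sigma'))$, where $\sigma'$ is uniform of weight $w$ and independent of $G$.

The distinguisher runs every stored test on all groups, and on equally many pairs $(G,y)$ with uniform $y$ that it samples itself. It accepts if, for some test, the first acceptance frequency exceeds the second by at least $\gamma/4$.

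By Hoeffding's inequality, with probability $1-o(1)$ all these frequencies are within $\gamma/10$ of their means. So uniform bits are accepted with probability $o(1)$. Bits from a seed whose weight was removed are accepted with probability $1-o(1)$. The advantage is at least $1/2-o(1)$, which contradicts Assumption B. ∎

We can now prove the main result.

**Theorem 10.** Suppose that Assumption A or Assumption B holds, and let $k\ge2$. Consider the CNFs with $N$ variables and at most $N^2$ rules, of which at most $k$ are not Horn. No polynomial time learner with equivalence queries, random examples and any finite set of list oracles learns this class to accuracy $\rho_k$ at cost $o(N^k)$.

*Proof.* Suppose that such a learner exists, and take $d$ from Lemma 9. We build a $(k,d)$-compressor. By Lemma 8, for large $n$ the formulas $\varphi_{G,\sigma}$ belong to the class, and the learner's cost on them is at most some $q=o(R)$, with $q\geq 1$.

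The shared string $\omega$ supplies the coins of the learner and of the oracles, and a sequence of uniform indices from $[n]^k$. Order $[n]^k$ lexicographically.

*The encoder.* Given $G$ and $T$, it computes the list $M=\{x_a\mid T(a)=1\}$. It runs the learner with $m=N^2$ and $\varepsilon=\rho$, and answers as follows.

1. For a list oracle query, it runs the algorithm of Definition 1 on $M$.
2. For a random example, it takes the next index $a$ from $\omega$ and returns $(x_a,T(a))$.
3. For an equivalence query $h$, it returns $x_a$ for the least $a$ with $h(x_a)\ne T(a)$. If there is no such $a$, it stops the simulation and takes $h$ as the final hypothesis.

If the learner halts, its output is the final hypothesis. The simulation is aborted if the learner exceeds its time or cost bound. The encoder therefore runs in polynomial time on every table.

The message has two parts. The first lists, in order and in self-delimiting form, the answers in item 1 and the labels in item 2. This takes $O(q)$ bits. The second is the *set* $S$ of indices returned in item 3, together with the restriction of $T$ to $S$. Since $|S|\le q$, coding the gaps between consecutive elements of $S$ takes $O(q\log(eR/q))$ bits. The total length is $o(R)$, which is at most $\rho R$ for large $n$.

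*The decoder.* It replays the learner with the same coins. For items 1 and 2 it uses $\omega$, $G$ and the first part of the message. For an equivalence query $h$, it returns $x_a$ for the least $a\in S$ with $h(x_a)\ne T(a)$, and stops if there is none.

This reproduces the encoder's behaviour. If the encoder found a least disagreement, that index lies in $S$ and is also the least disagreement in $S$. If it found none, there is none in $S$. The decoder thus obtains the same final hypothesis $h$, and it outputs the table $a\mapsto h(x_a)$.

*Correctness.* Let $T=T_{G,\sigma}$. By Lemma 8, $M=\mathsf{mod}(\varphi_{G,\sigma})$. So all the answers are valid for the target $\varphi_{G,\sigma}$, with $\mathcal D$ uniform on $\{x_a\mid a\in[n]^k\}$.

Extend item 3 to a full equivalence oracle by answering in any correct way when there is no disagreement among the $x_a$. The simulation follows the learner's run with this oracle until it stops. If it stops in item 3, the decoded table equals $T$. Otherwise the decoded table has at most $\rho R$ errors whenever the learner's run is successful. Hence the pair succeeds with probability at least $2/3$, contradicting Lemma 9. ∎

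The proof is unchanged if the learner is given $\chi_G$ and the distribution in advance. All that is then unknown is a constant number of negative Horn rules. For comparison, Theorem 5 learns the class of Theorem 10 with $O(N^{k+5})$ queries.

**Corollary 11.** Under Assumption A or Assumption B, CNFs are not learnable in polynomial time with equivalence queries, random examples and list oracles. This holds even if the number of non-Horn rules is bounded by any given function of $N$ that tends to infinity. In particular, there is no polynomial time algorithm for learning

1. CNFs from entailments;
2. DNFs from positive examples and Valiant's oracle on partial assignments;
3. CNFs or DNFs with UAV membership and UAV equivalence queries;
4. DNFs with membership, equivalence, subset, exhaustiveness and disjointness queries [1], where disjointness queries are DNFs and the other hypotheses may be circuits.

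*Proof.* Suppose that a learner runs in time $O((Nm/\varepsilon)^c)$, and choose $k>3c$. For $m=N^2$ and $\varepsilon=\rho_k$, its cost is $O(N^{3c})=o(N^k)$. This contradicts Theorem 10. The constant $k$ is eventually below any function that tends to infinity.

It remains to place the four settings in our model. For a DNF target $f$, let $\varphi$ be the CNF $\neg f$.

1. Entailment is a list oracle. In this setting, a counterexample is a clause entailed by exactly one of the target and the hypothesis. An assignment $x$ on which they differ yields such a clause, namely the one falsified only by $x$.
2. A partial assignment forces $f$ iff $\varphi$ entails the clause negating it. To supply $t$ positive examples of $f$, draw $O(t/\varepsilon)$ labelled examples and keep those that satisfy $f$. If fewer than $t$ appear, output the hypothesis that $f$ is constantly false. This is unlikely to happen unless that hypothesis has error at most $\varepsilon$.
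3. For a partial assignment with $j$ unspecified variables, count the listed models extending it and compare the count with $0$ and $2^j$. Total assignments are admissible counterexamples to UAV equivalence queries.
4. A subset query $h$ asks whether $\varphi\models\neg h$, and an exhaustiveness query asks whether $\varphi\models h$. Both are answered, with counterexamples, by scanning the list. A disjointness query asks whether every term of $h$ implies $\varphi$. For each term, enumerating at most $|\mathsf{mod}(\varphi)|+1$ of its completions confirms this or finds a counterexample. ∎

Item 4 covers five of Angluin's six query types. The remaining type is the superset query, which the algorithm of Bshouty et al. [9] uses.

## 5 Learning from Masked Models

Blum et al. [7] use a masked language model as their oracle. Such a model returns more than a yes or no: it gives the probability of a missing value, conditioned on the visible ones. One might hope that these probabilities reveal the underlying rules, or at least allow the model to be imitated. For models of low rank, imitation from conditional queries is indeed possible [23]. We show that it is not possible for distributions defined by rules, even when the probabilities are exact and no variable is hidden.

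For a satisfiable CNF $\varphi$, let $\mu_\varphi$ be the uniform distribution on $\mathsf{mod}(\varphi)$. A *masked query* consists of a partial assignment $\alpha$ and a variable $p$. The answer is $\mu_\varphi(p\mid\alpha)$, or "undefined" if $\mu_\varphi(\alpha)=0$. This is a ratio of two model counts, so it is a list oracle. By Corollary 11, masked queries do not suffice to learn $\varphi$. They do not suffice to sample from $\mu_\varphi$ without the oracle either.

**Theorem 12.** Suppose that Assumption A or Assumption B holds. Then no polynomial time algorithm with list oracles outputs, for every satisfiable CNF $\varphi$ and with probability at least $2/3$, a sampling circuit whose distribution is within total variation distance $\varepsilon$ of $\mu_\varphi$.

*Proof.* Suppose that such an algorithm exists. Choose $k$ as in Corollary 11, take $d$ from Lemma 9, and set $\varepsilon=\rho_k/8$. The encoder uses one bit to signal the all-zero table. For any other table it runs the algorithm and sends the oracle answers, as in Theorem 10. This takes $o(R)$ bits.

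The decoder replays the algorithm and obtains a circuit that samples some distribution $\nu$. It draws $R^3$ samples, using further coins from $\omega$. With probability $1-o(1)$, the frequency of every $x_a$ is within $1/(4R)$ of $\nu(x_a)$. The decoder sets entry $a$ to $1$ iff this frequency is at least $1/(2R)$.

Let $T=T_{G,\sigma}$ and $\mu=\mu_{\varphi_{G,\sigma}}$. By Lemma 8, $\mu(x_a)\ge1/R$ if $T(a)=1$, and $\mu(x_a)=0$ otherwise. So every wrongly decoded entry has $|\mu(x_a)-\nu(x_a)|\ge1/(4R)$. When the algorithm succeeds, these differences sum to at most $2\varepsilon$. There are then at most $8\varepsilon R=\rho_kR$ wrong entries. The pair succeeds with probability at least $2/3-o(1)$, contradicting Lemma 9. ∎

## 6 Conclusion

We showed that entailment queries do not make CNFs learnable in polynomial time, under the same assumption that gives hardness from random examples. The proof splits the target into a setup formula and negative Horn rules, and makes the setup formula restrictive enough that all models can be listed. It applies to every oracle computable from that list. It also shows that each non-Horn rule raises the exponent of the query cost by one, up to an additive constant overall.

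Two questions remain. First, propagation complete formulas are learnable from entailments, and we do not know whether the same holds for the larger class of unit refutation complete formulas [22]. Second, Angluin and Kharitonov need only one-way functions to show that membership queries do not help for CNFs. We do not know whether that weaker assumption gives the same equivalence for entailment queries.
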